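\documentclass[pra,aps]{revtex4}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A short proof of the rate equations for vertex-cover heuristics
on random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Weigt studied vertex-cover heuristics which repeatedly select a vertex,
with a weight depending on its current degree, and delete the ball of
radius $k$ around it. He described their action on random graphs by an
infinite system of rate equations. We give a short proof that this
system has a unique solution, and that the algorithm follows it, except
with exponentially small probability, until the solution runs out of
edges or of selectable vertices. The result holds for every fixed $k$
and all non-negative weights, on sparse Erd\H{o}s--R\'enyi graphs and on
configuration models whose degree distribution converges, together with
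its mean, to one with a finite third moment. On Erd\H{o}s--R\'enyi
graphs the exactly solvable cases follow by direct integration,
including the threshold of leaf removal at mean degree $e$.
\end{abstract}

\maketitle


\section{Introduction}\label{sec:intro}

Finding a smallest vertex cover is NP-hard, so on large graphs one
relies on fast heuristics. Many of these are guided by vertex degrees,
and random graphs provide a setting in which their typical performance
can be computed.

Weigt \cite{We} analysed a family of such heuristics, indexed by a depth
$k$ and by selection weights $w_d$. His central result is a system of
rate equations for the degree distribution of the remaining graph and
for the size of the cover, started from the Poisson distribution of an
Erd\H{o}s--R\'enyi graph. He obtained it from the mean effect of one
step on a locally tree-like graph, and asserted that macroscopic
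deviations from it are exponentially rare. The purpose of this paper is
to prove this whole statement as simply as possible.

Rigorous results cover parts of the family. Graphs of bounded degree are
the usual setting of Wormald's differential equation method \cite{Wo},
which Hoppen and Wormald \cite{HoWo} applied to general local deletion
algorithms on regular graphs. For unbounded degrees the closest work is
that of Bermolen, Jonckheere and Moyal \cite{BeJoMo}. They proved the
case $k=1$, $w_d\equiv1$ under a sixth-moment assumption, by successive
approximations of the generator of a measure-valued process. Their
result was extended to bounded positive weights in
\cite[Prop.~3.1]{BeJoLaSa}. Brightwell, Janson and Luczak \cite{BrJaLu}
found a simpler analysis for $k=1$, $w_d\equiv1$, under weaker moment
assumptions than ours. It leaves the edges of the covered vertices
unexposed, so the current degrees, on which general weights depend, are
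not tracked. Large deviations of that process were obtained for bounded
degrees in \cite{BeGoJo}. The leaf-removal threshold is due to Karp and
Sipser \cite{KaSi}; see also \cite{ArFrPi,BaGo}.

The laborious part of a direct proof is to control the law of a whole
step: the ball has unbounded size, its half-edges are sampled without
replacement, and it may contain cycles. We never compute or approximate
this law. Three observations replace it.
\begin{itemize}
\item We expose one half-edge at a time and count the outcomes
  separately at each distance from the centre. The counters have unit
  jumps and give exact martingales without denominators, so Azuma's
  inequality is the only probabilistic estimate needed for the dynamics.
\item A vertex is deleted only once. The contribution of large degrees
  to the entire run is therefore bounded deterministically by their
  share of the initial half-edges.
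\item Large weights damp the difference of two solutions. A single
  Gronwall estimate then gives uniqueness, however fast $w_d$ grows.
\end{itemize}
The underlying techniques are established ones. Exposure of single
half-edges is used in \cite{MoRe,JaLu}. Convergence is deduced from
compactness and uniqueness in \cite{RiWa,BrJaLu}, and \cite{BrJaLu} also
controls tails by the initial degrees. Weighted $\ell^1$ estimates are
the classical route to uniqueness for coagulation--fragmentation
equations \cite{BaCa}. What we add is a way of combining them that
treats all depths and weights at once.

Section \ref{sec:model} defines the algorithms and the random graphs.
The main theorem is stated and proved in section \ref{sec:dynamics}.
Section \ref{sec:linear} solves the equations for linear weights,
section \ref{sec:leaf} treats leaf removal, and section
\ref{sec:summary} concludes.


\section{Algorithms and random graphs}\label{sec:model}

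\subsection{The heuristics}

A {\it vertex cover} is a set of vertices meeting every edge. Fix an
integer $k\geq0$ and weights $w_0,w_1,\ldots\geq0$. As long as the graph
has an edge and a vertex of positive weight, the algorithm performs the
following {\it step}.
\begin{enumerate}
\item Select a centre at random, giving weight $w_d$ to each vertex of
  current degree $d$.
\item Unless the centre is isolated, cover the vertices at distances
  $k,k-2,k-4,\ldots$ from it. If an edge lies inside one of the other
  layers of the ball of radius $k$, cover one of its ends as well.
\item Delete this ball and all edges incident to it.
\end{enumerate}
Every deleted edge is covered. If $w_d>0$ for all $d\geq1$, the output
is therefore a vertex cover.

The alternating rule is the one for which the cover size is computed in
\cite{We}. The pseudocode given there can cover fewer vertices of the
same ball when $k\geq3$; this has no effect on the remaining graph.

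On an input with $N$ vertices, let $N_d(t)$ be the number of remaining
vertices of degree $d$ after $\lfloor tN\rfloor$ steps, and let $X(t)$
be the number of covered vertices. All quantities are frozen when the
algorithm stops.

\subsection{The random input}

We say that random variables $E_N$ tend to $z$ {\it exponentially} if,
for each $\varepsilon>0$, there is a $\gamma>0$ such that
$\mathbb P(|E_N-z|>\varepsilon)\leq e^{-\gamma N}$ for all large $N$.

In the configuration model \cite{Bo}, a vertex of degree $d$ carries $d$
half-edges. Given the degrees, which may be random, the $2M$ half-edges
are paired uniformly. We assume that, exponentially,
\begin{equation}\label{eq:input}
  \frac{N_d(0)}{N}\to p_d\quad(d\geq0),\qquad
  \frac{2M}{N}\to c=\sum_d dp_d>0\ ,
\end{equation}
where $(p_d)$ is a probability distribution with $\sum_d d^3p_d<\infty$.
For deterministic degrees this is ordinary convergence.

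Exponential convergence survives conditioning on an event whose
probability is bounded away from zero. Our results therefore also hold
for the Erd\H{o}s--R\'enyi graph $G_{N,q}$ with $q=c/(N-1)$ and
$p_d=e^{-c}c^d/d!$, by the following standard construction. Put
$\lambda=q/(1-q)$, let $M$ be Poisson with mean $\lambda N^2/2$, and
choose the $2M$ endpoints independently and uniformly. Given its
degrees, this multigraph is a configuration model. It satisfies
(\ref{eq:input}) by the Poisson tail bound and Azuma's inequality: given
$M$, each degree is binomial with parameters $2M$ and $1/N$, and moving
one endpoint changes $N_d(0)$ by at most two. The edge multiplicities
are independent Poisson variables. Hence the multigraph is simple with
probability tending to $e^{-c/2-c^2/4}$, and on that event it has
exactly the law of $G_{N,q}$.


\section{The rate equations and their proof}\label{sec:dynamics}

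\subsection{Evolution of the degrees and of the cover}

For a non-negative sequence $(n_d)$, put
\[
  h=\sum_d dn_d,\qquad \nu=\frac1h\sum_d d(d-1)n_d,\qquad
  Z=\sum_d w_dn_d,\qquad U=\sum_d dw_dn_d\ .
\]
Write $P_k(\nu)=1+\nu+\dots+\nu^k$ and $P_{-1}=0$. Let $J_k$ be the set
of positive integers among $k,k-2,\ldots$, and let $\chi_k$ be $1$ for
even $k$ and $0$ for odd $k$. With
\[
  a=\frac Uh\,P_{k-1}(\nu),\qquad b=\frac Uh\,\nu^k\ ,
\]
the rate equations read
\begin{align}
  Z\dot n_d&=-w_dn_d-a\,dn_d+b\,[(d+1)n_{d+1}-dn_d]\ ,
     & n_d(0)&=p_d\ ,\label{eq:rate}\\
  Z\dot x&=\chi_k(Z-w_0n_0)+U\sum_{j\in J_k}\nu^{j-1}\ ,
     & x(0)&=0\ .\label{eq:x}
\end{align}
These are the equations of \cite[Sec.~III]{We}, where $n_d(t)$ is
written $n(t)p_d(t)$.

A {\it solution} consists of non-negative absolutely continuous
functions on a finite interval $[0,t_f]$, where $t_f$ is the first time
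at which $h=0$ or $Z=0$. We require that $\sum_d d^3n_d$ is bounded,
that $Z$ is finite and the equations hold almost everywhere (a.e.), and
that $U/Z$, the mean degree of the centre, is integrable.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:input}) with $\sum_d d^3p_d<\infty$. For every $k\geq0$
and all weights $w_d\geq0$, equations (\ref{eq:rate},\ref{eq:x}) have
exactly one solution, and
\begin{equation}\label{eq:conv}
  \sup_{0\leq t\leq t_f}\left\{
  \sum_d(1+d)\left|\frac{N_d(t)}N-n_d(t)\right|
  +\left|\frac{X(t)}N-x(t)\right|\right\}\to0
\end{equation}
exponentially. If $w_d>0$ for all $d\geq1$, then $h(t_f)=0$, and the
size of the final vertex cover, divided by $N$, tends exponentially to
$x(t_f)$.
\end{theorem}

We use two standard facts from real analysis. A convergent series of
non-decreasing functions may be differentiated termwise a.e. An
absolutely continuous function on a compact interval whose derivative is
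positive a.e. has an absolutely continuous inverse, and so can serve as
a new time variable.

\subsection{Graph reduction, one half-edge at a time}\label{sec:moves}

We split each step into {\it moves}. The first move has {\it level} $0$.
It selects and removes the centre, and puts its half-edges into a queue
with level $1$. Its {\it outcome} is the degree of the centre.

While the queue is non-empty, we take out a half-edge of the lowest
level $j$ and reveal its partner. This is a move of level $j$, and there
are two possibilities.
\begin{itemize}
\item The partner belongs to a remaining vertex with $d$ unpaired
  half-edges, counting the partner. The outcome is $d$. If $j\leq k$, we
  remove the vertex and queue its other $d-1$ half-edges with level
  $j+1$. If $j=k+1$, the vertex stays, with degree $d-1$.
\item The partner is in the queue, and leaves it. We call this a
  {\it collision} and denote the outcome by $*$.
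\end{itemize}
This is a breadth-first search, so the vertices removed at level $j$ are
those at distance $j$ from the centre. An edge inside a layer is
revealed by a collision. The whole run has at most $N+M$ moves.

After $\lfloor uN\rfloor$ moves, let $Nn^N_d(u)$ be the number of
remaining vertices of degree $d$, let $NQ^N(u)$ be the length of the
queue, and let $NR^N_{j,d}(u)$ be the number of moves so far with level
$j$ and outcome $d$, where $d=*$ is allowed for $j\geq1$.

The past determines the level $j$ of the next move, and the unrevealed
pairing is still uniform. The outcome is therefore $d$ with probability
exactly proportional to $\mu_{j,d}$, where
\[
  \mu_{0,d}=w_dn^N_d,\qquad\text{and}\qquad
  \mu_{j,d}=dn^N_d,\quad \mu_{j,*}=Q^N-\frac1N\quad\text{for }j\geq1\ .
\]
Consequently, for any two outcomes $d$ and $\ell$,
\begin{equation}\label{eq:mart}
  \Xi^N_{j,d,\ell}(u)=\int_0^u\left(\mu_{j,\ell}\,{\rm d}R^N_{j,d}
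  -\mu_{j,d}\,{\rm d}R^N_{j,\ell}\right)
\end{equation}
is a martingale, the integrands being evaluated just before each move.
Condition on the degrees, with $M\leq cN$; the contrary event is
exponentially unlikely. For fixed indices the martingale has $O(N)$
increments of size $O(1/N)$. Azuma's maximal inequality \cite{Az} bounds
the probability that a martingale started at zero, with $m$ increments
of size at most $\beta$, ever leaves $[-\varepsilon,\varepsilon]$ by
$2e^{-\varepsilon^2/(2m\beta^2)}$. Thus
\begin{equation}\label{eq:azuma}
  \sup_u|\Xi^N_{j,d,\ell}(u)|\to0\quad\text{exponentially.}
\end{equation}

Call a deterministic sequence of possible runs, with $N\to\infty$,
{\it regular} if all the limits in (\ref{eq:input}) and (\ref{eq:azuma})
hold along it. We use the following principle.
\begin{quote}
{\it If every regular sequence has a subsequence along which $E_N\to0$,
then $E_N\to0$ exponentially.}
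\end{quote}
To see this, enumerate the countably many errors in (\ref{eq:input}) and
(\ref{eq:azuma}). For fixed $m$, the probability that one of the first
$m$ exceeds $1/m$ is exponentially small. If
$\mathbb P(|E_N|>\varepsilon)$ is not exponentially small, we can thus
choose a run with $N\geq m$ and $|E_N|>\varepsilon$ in which these $m$
errors are at most $1/m$. The chosen runs form a regular sequence, a
contradiction. The same choice, without the condition on $E_N$, shows
that regular sequences exist. The rest of the proof is deterministic.

\subsection{The limit of large graphs}

\begin{lemma}\label{lem:limit}
Every regular sequence has a subsequence along which the number of
steps, divided by $N$, has a limit $T$, and $N_d(t)/N$ and $X(t)/N$
converge, uniformly in $t\geq0$ in the norm of (\ref{eq:conv}), to
absolutely continuous functions $n_d(t)$ and $x(t)$. These satisfy
$\sum_d d^3n_d\leq\sum_d d^3p_d$, and $h(T)=0$ or $Z(T)=0$.

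Moreover, for a.e. $t<T$ there is a probability distribution $(r_d(t))$,
supported on the degrees with $w_d>0$, whose mean $y(t)$ is integrable
in $t$. At a.e. $t<T$ with $h>0$ we have $Z<\infty$ and
\begin{equation}\label{eq:limit}
\begin{gathered}
  Zr_d=w_dn_d\ ,\qquad
  \dot x=\chi_k(1-r_0)+y\sum_{j\in J_k}\nu^{j-1}\ ,\\
  \dot n_d=-r_d-\frac yh\,P_{k-1}(\nu)\,dn_d
  +\frac yh\,\nu^k\,[(d+1)n_{d+1}-dn_d]\ .
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
{\it Large degrees.} Put $\tau^N_L=N^{-1}\sum_{d>L}dN_d(0)$. By
(\ref{eq:input}), $\lim_L\lim_N\tau^N_L=0$. Degrees never increase, a
vertex is removed at most once, and a half-edge is paired at most once.
Hence, at all times,
\begin{equation}\label{eq:tails}
  \sum_{d>L}dn^N_d\leq\tau^N_L,\qquad
  \sum_{d>L}dR^N_{j,d}\leq\tau^N_L\quad(j\leq k),\qquad
  \sum_{d>L}R^N_{k+1,d}\leq\tau^N_L\ .
\end{equation}
This allows us to let $N\to\infty$ termwise, uniformly in time, in the
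series below.

Also, any $m$ vertices carry at most $Lm+N\tau^N_L$ half-edges, so
$o(N)$ vertices carry $o(N)$ half-edges. Applying this to the $k+1$
layers of a ball in turn shows that every ball carries $o(N)$
half-edges, uniformly in its centre. In particular, $\sup_uQ^N(u)\to0$.

{\it Compactness.} Each $R^N_{j,d}$ is within $1/N$ of a $1$-Lipschitz
function. By the Arzel\`a--Ascoli theorem and a diagonal argument, we
may assume that each converges uniformly to a $1$-Lipschitz function
$R_{j,d}$, and that the number of moves, divided by $N$, tends to some
$u_f$. Then $n^N_d$ converges uniformly to
\begin{equation}\label{eq:book}
  n_d=p_d-\sum_{j=0}^kR_{j,d}+R_{k+1,d+1}-R_{k+1,d}\ .
\end{equation}
In (\ref{eq:mart}) the integrands and the monotone integrators converge
uniformly to continuous functions, so the integrals converge. With a
prime for ${\rm d}/{\rm d}u$, (\ref{eq:azuma}) gives
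\begin{equation}\label{eq:prop}
  \mu_{j,\ell}R'_{j,d}=\mu_{j,d}R'_{j,\ell}\quad\text{a.e.},
\end{equation}
where $\mu$ now denotes the limit and $\mu_{j,*}=0$. Taking $d=*$ and
summing over the degrees $\ell$ gives $hR'_{j,*}=0$. So $R_{j,*}$
vanishes up to the first zero of $h$. After such a zero only $o(N)$
half-edges are left to pair. Hence $R_{j,*}\equiv0$.

{\it Counting half-edges.} Put $Y_j=\sum_{d\geq0}R_{j,d}$. A half-edge
queued with level $j$ starts a move of that level, is the partner in a
collision, or is still in the queue. Collisions and the queue are
negligible, so on $[0,u_f]$
\begin{equation}\label{eq:balance}
  Y_1=\sum_d dR_{0,d},\qquad
  Y_{j+1}=\sum_{d\geq1}(d-1)R_{j,d}\quad(1\leq j\leq k),\qquad
  \sum_{j=0}^{k+1}Y_j=u\ .
\end{equation}
Differentiate termwise. If $Y_j'=0$, then all $R'_{j,d}$ vanish, and so
does $Y'_{j+1}$. Since $\sum_jY'_j=1$, it follows that $Y_0'>0$ a.e.

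We may therefore use $t=Y_0(u)$ as time, with $T=Y_0(u_f)$. Moves of
level $0$ count steps, and $Y_0$ is strictly increasing. The state after
$\lfloor tN\rfloor$ steps is thus reached at
$u=Y_0^{-1}(\min(t,T))+o(1)$, uniformly in $t$. This gives the
convergence of $N_d(t)/N$.

Set $r_d=\dot R_{0,d}$. Then $\sum_dr_d=1$, $r_d=0$ if $w_d=0$, and
$y=\dot Y_1$ is integrable. Summing (\ref{eq:prop}) over the degrees
$\ell$ gives
\[
  Zr_d=w_dn_d,\qquad h\dot R_{j,d}=dn_d\dot Y_j\quad(j\geq1)\ ,
\]
and $Z<\infty$ because some $r_d$ is positive. Where $h>0$,
(\ref{eq:balance}) now yields $\dot Y_{j+1}=\nu\dot Y_j$, that is,
$\dot Y_j=y\nu^{j-1}$ for $1\leq j\leq k+1$. Differentiating
(\ref{eq:book}) gives the equation for $n_d$. The extra vertices covered
on account of edges inside a layer are at most as many as the
collisions. Hence $X/N$ converges uniformly to
\[
  x=\chi_k(Y_0-R_{0,0})+\sum_{j\in J_k}Y_j\ ,
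\]
which gives the equation for $x$.

Finally, degrees never increase, so $\sum_{d>L}n_d\leq\sum_{d>L}p_d$ for
all $L$. This bounds the third moment. At the end of each run there are
no edges or all $w_dn^N_d$ vanish, and this passes to the limit.
\end{proof}

The sets $\{h=0\}$ and $\{Z=0\}=\bigcap_d\{w_dn_d=0\}$ are closed, so
the limit has a first time $t_f\leq T$ in their union. Before that time,
$r_d=w_dn_d/Z$ and $y=U/Z$. The restriction of the limit to $[0,t_f]$ is
thus a solution of (\ref{eq:rate},\ref{eq:x}). In particular, a solution
exists.

\subsection{Uniqueness and the size of the final cover}

It is convenient to use the time $s=\int_0^t{\rm d}t'/Z$. On compact
subintervals of $[0,t_f)$ the function $Z$ is positive and lower
semicontinuous, hence bounded away from zero. It is also finite a.e., so
$s$ is an admissible time. In this time, ${\rm d}n_d/{\rm d}s$ is the
right-hand side of (\ref{eq:rate}), and $U$, $a$ and $b$ are locally
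integrable.

\begin{lemma}\label{lem:unique}
Equations (\ref{eq:rate},\ref{eq:x}) have at most one solution.
\end{lemma}

\begin{proof}
Write two solutions $n$ and $\tilde n$ in their respective times $s$,
and compare them on an interval $[0,s_1]$ on which neither has stopped.
There $h$ and $\tilde h$ are continuous and bounded away from zero. Put
\[
  \Delta_d=|n_d-\tilde n_d|,\qquad D=\sum_d d^2\Delta_d\ .
\]
Subtracting the two equations gives, a.e.,
\begin{equation}\label{eq:diff}
\begin{split}
  \frac{{\rm d}\Delta_d}{{\rm d}s}\leq{}&
  -w_d\Delta_d+b\,[(d+1)\Delta_{d+1}-d\Delta_d]\\
  &+\bigl(|a-\tilde a|+|b-\tilde b|\bigr)\,
  [d\tilde n_d+(d+1)\tilde n_{d+1}]\ .
\end{split}
\end{equation}
The factors $P_{k-1}(\nu)/h$ and $\nu^k/h$ are bounded Lipschitz
functions of the first two moments, on the range in question. Hence, for
some constant $C_1$,
\[
  |a-\tilde a|+|b-\tilde b|\leq
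  C_1\Bigl(\sum_d dw_d\Delta_d+UD\Bigr)\ .
\]
Integrate (\ref{eq:diff}), multiply by $d^2$ and sum over $d$. The first
term on the right has a fixed sign, and the others converge absolutely
because the third moments are bounded. The second term contributes
$b\sum_d d\,[(d-1)^2-d^2]\Delta_d\leq0$. So, for some constant $C$,
\[
  D(s)\leq\int_0^s\Bigl(\sum_d(Cd-d^2)\,w_d\Delta_d+CUD\Bigr)
  \leq\int_0^s C\Bigl(\max_{d\leq C}w_d+U\Bigr)D\ .
\]
The last inequality holds because $Cd-d^2\leq0$ for $d\geq C$. This is
why the weights need no growth condition.

Gronwall's lemma gives $D=0$. Then $a=\tilde a$ and $b=\tilde b$, and
(\ref{eq:diff}) gives $\Delta_0=0$. Thus $t=\int Z\,{\rm d}s$ and $x$
agree as well. The two solutions therefore coincide as functions of $t$
before the earlier of their final times. By continuity they coincide at
that time, so both stop there.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
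We have shown existence and uniqueness. By the two lemmas, every regular
sequence has a subsequence along which (\ref{eq:conv}) holds, and the
principle of section \ref{sec:moves} makes the convergence exponential.

If $w_d>0$ for all $d\geq1$, then $Z=0$ implies $h=0$, so $h(t_f)=0$.
Every vertex covered after time $t_f$ has positive degree at that time.
There are at most $\sum_d dN_d(t_f)$ such vertices, and by
(\ref{eq:conv}) this number, divided by $N$, tends to zero
exponentially.
\end{proof}


\section{Exact solutions for linear weights}\label{sec:linear}

From now on the input is $G_{N,c/(N-1)}$, so $p_d=e^{-c}c^d/d!$. The
solvable cases rest on the Poissonian ansatz of \cite{We}, which we
first justify.

\subsection{Conservation of the Poissonian shape}\label{sec:poisson}

Suppose that $w_d=Ad+B$ for all $d\geq d_0$, where $A,B\geq0$. Given the
coefficients $a$ and $b$ of the solution, define $\kappa$ and $g$ by
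\begin{equation}\label{eq:kg}
  \frac{{\rm d}\kappa}{{\rm d}s}=-(A+a+b)\kappa,\qquad
  \frac{{\rm d}g}{{\rm d}s}=-[B+(A+a)\kappa]\,g,\qquad
  \kappa(0)=c,\quad g(0)=1\ .
\end{equation}
By substitution, $\tilde n_d=ge^{-\kappa}\kappa^d/d!$ satisfies the same
linear equations as $n_d$ for $d\geq d_0$, with the same $a$ and $b$.
The last term of (\ref{eq:diff}) is then absent. Summing over
$d\geq d_0$ shows that $\sum_{d\geq d_0}\Delta_d$ cannot increase from
zero. Hence
\begin{equation}\label{eq:poisson}
  n_d=ge^{-\kappa}\frac{\kappa^d}{d!}\qquad(d\geq d_0)\ .
\end{equation}

Next, multiply (\ref{eq:rate}) by $d$ and sum. Since
$U+a\nu h=(a+b)h$, we obtain
\[
  \frac{{\rm d}h}{{\rm d}s}=-U-a(\nu+1)h-bh=-2(a+b)h\ .
\]
If $A=0$ and $d_0\leq2$, then $h/\kappa^2$ is constant and
$\sum_d d(d-1)n_d=g\kappa^2$. In that case
\begin{equation}\label{eq:integrals}
  h=\frac{\kappa^2}c,\qquad \nu=cg,\qquad
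  n_1=h-\sum_{d\geq2}dn_d
  =\frac\kappa c\,\bigl(\kappa-\nu+\nu e^{-\kappa}\bigr)\ .
\end{equation}

\subsection{Cover sizes}

Let $w_d=Ad+B$ for all $d\geq0$, with $A+B>0$. By (\ref{eq:poisson}),
$g$ is the fraction of remaining vertices and $\kappa=\nu$ is their mean
degree. Also $Z=g(A\kappa+B)$ and $U=\rho h$, where $\rho=A\kappa+A+B$.
In the time $t$, (\ref{eq:kg}) becomes the closed system
\begin{equation}\label{eq:linear}
  \dot g=-1-\frac{\rho\kappa P_{k-1}(\kappa)}{A\kappa+B}\ ,\qquad
  g\dot\kappa=-\frac{\kappa\,[A+\rho P_k(\kappa)]}{A\kappa+B}\ .
\end{equation}

For constant weights, (\ref{eq:integrals}) gives $g=\kappa/c$. So
$\dot\kappa=-cP_k(\kappa)$, and $\kappa$ decreases from $c$ to $0$.
Equation (\ref{eq:x}) yields
\[
  x(t_f)=\frac1c\int_0^c
  \frac{\chi_k(1-e^{-\kappa})+\sum_{j\in J_k}\kappa^j}{P_k(\kappa)}
  \,{\rm d}\kappa\ .
\]
For $k=0$ this is $1-(1-e^{-c})/c$. For every odd $k$ the integrand is
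$\kappa/(1+\kappa)$, and we obtain Gazmuri's value $1-\ln(1+c)/c$
\cite{Ga}. For even $k\geq2$ the integrand is
$1-\kappa^{-1}+O(\kappa^{-2})$ at large $\kappa$, so
$x(t_f)=1-(\ln c)/c+O(1/c)$ at large $c$.

For $k=0$ and $w_d=d$, (\ref{eq:linear}) gives $g=1-t$ and
$\kappa=c-(c+2)t$, while $x=t$. The cover has relative size $c/(c+2)$.


\section{Leaf removal and its generalization}\label{sec:leaf}

\subsection{Leaf removal}

Leaf removal is the case $k=1$, $w_d=\delta_{d,1}$. Here the algorithm
may stop while edges remain. Since Lemma \ref{lem:limit} describes the
entire run, it also locates the stopping point, and we recover the
theorem of Karp and Sipser \cite{KaSi,ArFrPi}. Let $W>0$ be defined by
$We^W=c$.

\begin{theorem}\label{thm:leaf}
Let $\nu_*$ be the largest zero of $\phi(\nu)=\ln(\nu/c)+ce^{-\nu}$. For
leaf removal on $G_{N,c/(N-1)}$, the final numbers of covered vertices
and of remaining edges, divided by $N$, tend exponentially to
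\[
  1-\frac{2\nu_*+\ln^2(\nu_*/c)}{2c}\qquad\text{and}\qquad
  \frac{[\nu_*+\ln(\nu_*/c)]^2}{2c}\ ,
\]
respectively. The second limit is zero for $c\leq e$ and positive for
$c>e$. For $c\leq e$, the size of a smallest vertex cover, divided by
$N$, tends exponentially to $1-(W^2+2W)/(2c)$.
\end{theorem}

\begin{proof}
Take any limit from Lemma \ref{lem:limit}. Then $r_1=y=1$ a.e. on
$[0,T]$, even where $n_1=0$. Every step deletes an edge, so $h>0$ on
$[0,T)$. By (\ref{eq:limit}), $x=t$, and the computation of section
\ref{sec:poisson} applies on $[0,T)$ with $t$ in place of $s$, with $1$
in place of $U$, and with $A=B=0$, $d_0=2$, $a=1/h$, $b=\nu/h$. It gives
(\ref{eq:integrals}) and
\[
  \dot\kappa=-\frac{c(1+\nu)}\kappa\ ,\qquad
  \dot\nu=-\frac{c\nu}\kappa\ .
\]
Starting from $\kappa=\nu=c$, we find
\begin{equation}\label{eq:leaf}
  \kappa=\nu+\ln\frac\nu c\ ,\qquad
  t=1-\frac{2\nu+\ln^2(\nu/c)}{2c}\ ,\qquad
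  n_1=\frac\kappa c\,\phi(\nu)\ .
\end{equation}
These relations extend to $t=T$ by continuity.

The condition $\kappa\geq0$ means $\nu\geq W$. Moreover $\phi(W)=0$ and
$\phi(c)>0$. At time $T$ either $\kappa=0$ or $n_1=0$, so $\nu(T)$ is a
zero of $\phi$ in $[W,c)$. Since $n_1\geq0$ throughout, $\phi\geq0$ on
$[\nu(T),c]$. Now
\[
  \nu\phi'(\nu)=1-c\nu e^{-\nu}\ .
\]
If $c\leq e$, then $\phi$ is strictly increasing, because
$\nu e^{-\nu}<1/e$ for $\nu\neq1$. Hence $\nu(T)=\nu_*=W$ and
$\kappa(T)=0$.

If $c>e$, then $W>1$, and on $[W,\infty)$ the function $\nu\phi'$
increases from the negative value $1-W^2$. Thus $\phi$ has exactly one
zero above $W$, namely $\nu_*$, and is negative on $(W,\nu_*)$. Hence
$\nu(T)=\nu_*$ and $\kappa(T)>0$.

In both cases (\ref{eq:leaf}) and $h=\kappa^2/c$ give the stated values
for $x(T)$ and $h(T)/2$. The principle of section \ref{sec:moves} gives
exponential convergence.

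Finally, some smallest cover contains the neighbour of any given leaf.
Each step therefore lowers the size of a smallest cover by exactly one.
The final graph can be covered with one vertex per edge, which is
negligible for $c\leq e$. As $\ln(W/c)=-W$, the last claim follows.
\end{proof}

\subsection{Generalized leaf removal}

Weigt's generalization has $k=1$ and $w_d=1+\Lambda\delta_{d,1}$, with
$\Lambda\geq0$. Section \ref{sec:poisson} applies with $A=0$, $B=1$ and
$d_0=2$. By (\ref{eq:integrals}),
\[
  a=1+\Lambda\,\frac{n_1}h
   =1+\Lambda\left(1-\nu\,\frac{1-e^{-\kappa}}\kappa\right)\geq1\ ,
  \qquad b=a\nu\ .
\]
The $s$-derivatives of $\kappa$, $\nu$ and $x$ are $-a(1+\nu)\kappa$,
$-(1+a\kappa)\nu$ and $a\kappa^2/c$, respectively. Since $h(t_f)=0$, the
variable $\kappa$ decreases from $c$ to $0$. The relative size of the
cover is thus determined by one scalar equation:
\[
  \frac{{\rm d}\nu}{{\rm d}\kappa}
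  =\frac{\nu(1+a\kappa)}{a\kappa(1+\nu)}\ ,\qquad
  \nu|_{\kappa=c}=c\ ,\qquad
  x(t_f)=\frac1c\int_0^c\frac{\kappa\,{\rm d}\kappa}{1+\nu}\ .
\]
This replaces the four coupled equations of \cite{We}. For $\Lambda=0$
the solution is $\nu=\kappa$, which gives Gazmuri's value again.


\section{Summary and outlook}\label{sec:summary}

We have proved Weigt's rate equations, with exponential concentration,
for every fixed depth and all non-negative weights. The randomness of
the dynamics enters only through the martingales (\ref{eq:mart}). The
branching factors $\nu^{j-1}$ come from the count (\ref{eq:balance}) of
half-edges, with no appeal to the tree structure of neighbourhoods.

Theorem \ref{thm:main} includes the weights $w_d=d^\alpha$ with
$\alpha>0$. For these, \cite{We} also proposes a binomial approximation
and conjectures the behaviour at large $c$; we make no claim about
either.

Two extensions suggest themselves.
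\begin{itemize}
\item A finite third moment, which is automatic for Erd\H{o}s--R\'enyi
  graphs, is needed in the proof of Theorem \ref{thm:main} only for
  Lemma \ref{lem:unique}. Heavier tails would require a different
  uniqueness argument.
\item The rule of always selecting a vertex of smallest degree is not
  given by fixed weights. The relations (\ref{eq:book}) and
  (\ref{eq:balance}), and (\ref{eq:prop}) for $j\geq1$, still hold for
  it. What remains is to identify the selection frequencies $r_d$ and to
  prove uniqueness.
\end{itemize}


\begin{thebibliography}{99}
\bibitem{We} M. Weigt, {\it Dynamics of heuristic optimization
  algorithms on random graphs}, Eur. Phys. J. B {\bf 28}, 369 (2002),
  arXiv:cond-mat/0203281.
\bibitem{Wo} N.C. Wormald, Ann. Appl. Probab. {\bf 5}, 1217 (1995).
\bibitem{HoWo} C. Hoppen and N. Wormald, {\it Local algorithms, regular
  graphs of large girth, and random regular graphs}, arXiv:1308.0266.
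\bibitem{BeJoMo} P. Bermolen, M. Jonckheere, and P. Moyal, {\it The
  jamming constant of uniform random graphs}, arXiv:1310.8475.
\bibitem{BeJoLaSa} P. Bermolen, M. Jonckheere, F. Larroca, and
  M. S\'aenz, {\it Sequential algorithms and independent sets
  discovering on large sparse random graphs}, arXiv:2009.14574.
\bibitem{BrJaLu} G. Brightwell, S. Janson, and M. Luczak, {\it The
  greedy independent set in a random graph with given degrees},
  arXiv:1510.05560.
\bibitem{BeGoJo} P. Bermolen, V. Goicoechea, and M. Jonckheere,
  {\it Large deviations for the greedy exploration process on
  configuration models}, arXiv:2112.12501.
\bibitem{KaSi} R.M. Karp and M. Sipser, in {\it Proc. 22nd IEEE
  Symposium on Foundations of Computer Science} (1981), p.~364.
\bibitem{ArFrPi} J. Aronson, A. Frieze, and B.G. Pittel, Random Struct.
  Alg. {\bf 12}, 111 (1998).
\bibitem{BaGo} M. Bauer and O. Golinelli, Eur. Phys. J. B {\bf 24}, 339
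  (2001).
\bibitem{MoRe} M. Molloy and B. Reed, Random Struct. Alg. {\bf 6}, 161
  (1995).
\bibitem{JaLu} S. Janson and M. Luczak, {\it A simple solution to the
  $k$-core problem}, arXiv:math/0508453.
\bibitem{RiWa} O. Riordan and L. Warnke, {\it Convergence of Achlioptas
  processes via differential equations with unique solutions},
  arXiv:1111.6179.
\bibitem{BaCa} J.M. Ball and J. Carr, J. Stat. Phys. {\bf 61}, 203
  (1990).
\bibitem{Bo} B. Bollob\'as, {\it Random Graphs} (Academic Press, 1985).
\bibitem{Az} K. Azuma, T\^ohoku Math. J. {\bf 19}, 357 (1967);
  W. Hoeffding, J. Amer. Statist. Assoc. {\bf 58}, 13 (1963).
\bibitem{Ga} P.G. Gazmuri, Networks {\bf 14}, 367 (1984).
\end{thebibliography}

\end{document}
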